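# Approximate polyhedral characterizations with optimal factors for the Anchor-Robust Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchor-Robust Project Scheduling Problem asks for a heaviest set of jobs whose starting times can be guaranteed within a deadline. Bendotti, Chrétienne, Fouilhoux and Pass-Lanneau described the polytope of such sets for critical precedence graphs under one disruption of fixed length. We remove the restrictions on the number and on the length of the disruptions. For uniform deviations and any budget $\Gamma$, a compact formulation describes the polytope within a factor $2-1/\Gamma$. For an arbitrary uncertainty set with $K$ distinct worst-case delays, another formulation describes it up to a factor $K$ on the slack left by the deadline. Polynomial size is obtained with factor $K+\varepsilon$, or $O(\log n)$. The factors $2-1/\Gamma$ and $K$ equal 1 in the known case, and both are best possible under the Unique Games Conjecture. We also extend the exact description to a class of non-critical graphs.

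*Keywords:* project scheduling; robust 2-stage optimization; extended formulations; approximation algorithms; hardness of approximation.

## 1 Introduction

A project consists of a set $J$ of $n$ jobs, with processing times $p$ and an acyclic precedence graph $G(p)$ from a dummy job $s$ to a dummy job $t$. A schedule is a vector $x$ with $x_s=0$ and $x_j-x_i\ge p_i$ on each arc $(i,j)$. The actual processing times are $p+\delta$, for an unknown $\delta$ in a compact set $\Delta\subset\mathbb R_+^J$.

*The Anchor-Robust Project Scheduling Problem.* A set $H\subseteq J$ is *$x$-anchored* if, whatever $\delta\in\Delta$ occurs, some schedule of $G(p+\delta)$ agrees with $x$ on $H$. Given a deadline $M$ and weights $w\ge0$, problem (AnchRob) asks for a schedule $x$ of $G(p)$ with $x_t\le M$ and an $x$-anchored set of maximum weight. Bendotti et al. [3] introduced it and proved it NP-hard under budgeted uncertainty [5], where at most $\Gamma$ jobs deviate and job $i$ deviates by at most $\hat\delta_i$.

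In [2] the same authors proposed a dominance-based formulation, (Dom). Their Theorem 4 shows that its relaxation describes the polytope of anchored sets under three assumptions: $\Gamma=1$, all deviations are equal, and $G(p)$ is *critical*, meaning that all $s$–$t$ paths have the same length.

Other work on anchoring treats resource constraints [14] and time-dependent durations [4]. For the related discrete time-cost tradeoff problem, Skutella [16] gave bicriteria algorithms and Svensson [18] gave hardness results. We know of no approximation guarantee for (AnchRob) on general critical graphs.

This paper determines what remains of the characterization when the two assumptions on $\Delta$ are dropped. Let $S$ be the *slack*, that is, $M$ minus the minimum nominal makespan. Let $\mathcal Q(S)$ be the polytope of anchored sets. For critical graphs we prove the following.

- For uniform deviations, every $\Gamma$ and every $S$, a compact linear program has a projection $\mathcal R\supseteq\mathcal Q(S)$ that lies in both $(2-\frac1\Gamma)\,\mathcal Q(S)$ and $\mathcal Q((2-\frac1\Gamma)S)$ (Theorem 1). The integrality gap of (Dom) on these instances can reach $\Gamma/2$.
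- For any $\Delta$ with $K$ distinct positive worst-case delays, an explicit integer polytope $\mathcal R$ satisfies $\mathcal Q(S)\subseteq\mathcal R\subseteq\mathcal Q(KS)$ (Theorem 2). Polynomial size is obtained with $K+\varepsilon$ or $O(\log n)$ in place of $K$.
- Neither $2-1/\Gamma$ nor $K$ can be improved in polynomial time, assuming the Unique Games Conjecture [8] and P ≠ NP (Theorem 3). A proof of that conjecture is given in the recent preprint [13].

The third assumption can be weakened to a congruence condition on path lengths. Without any such condition, no constant factor on the weight is possible unless P = NP.

Section 2 contains preliminaries. The formulations are given in Section 3 and the lower bounds in Section 4. Section 5 deals with non-critical graphs.

## 2 Preliminaries

### 2.1 General notation

Write $i\prec j$ if $i\neq j$ and $G$ has an $i$–$j$ path. Let $L^0_{ij}$ be the length of a longest such path in $G(p)$. Let $L^\Delta_{ij}$ be the maximum over $\delta\in\Delta$ of the same quantity in $G(p+\delta)$. As in [2], these values are part of the input.

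The *delay* from $i\in J\cup\{s\}$ to a job $j\succ i$ is
$$e_{ij}=L^\Delta_{ij}-L^0_{ij},$$
and we set $e_{jj}=0$. The slack is $S=M-L^0_{st}\ge0$.

A set is *anchored* if it is $x$-anchored for some schedule $x$ meeting the deadline. The polytope $\mathcal Q(S)$ is the convex hull of the incidence vectors of anchored sets, and $\mathrm{opt}(S)$ is their maximum weight.

### 2.2 Anchored sets

We use the following result of [3], restated as Proposition 1 in [2]. A set $H$ is $x$-anchored if and only if $x_j-x_i\ge L^\Delta_{ij}$ for all $i\in H\cup\{s\}$ and $j\in H$ with $i\prec j$.

Call numbers $(\tau_j)_{j\in H}$ *valid shifts* if $\tau_j\ge e_{sj}$ for all $j\in H$, and $\tau_j-\tau_i\ge e_{ij}$ for all $i\prec j$ in $H$. The *cost* of a chain $j_1\prec\dots\prec j_k$ is
$$e_{sj_1}+e_{j_1j_2}+\dots+e_{j_{k-1}j_k}.$$
Let $\mathrm{req}(H)$ be the largest cost of a chain in $H$, with $\mathrm{req}(\varnothing)=0$.

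**Lemma 1.** *Let $G(p)$ be critical.*

1. *The delay $e_{ij}$ is the maximum of $\sum_{k\in P\setminus\{j\}}\delta_k$ over $i$–$j$ paths $P$ and $\delta\in\Delta$, where $\delta_s=0$. In particular delays are monotone: $e_{i'j'}\le e_{ij}$ whenever $i\preceq i'\preceq j'\preceq j$.*
2. *A set $H$ is anchored if and only if it has valid shifts in $[0,S]$, and if and only if $\mathrm{req}(H)\le S$.*

*Proof.* All $i$–$j$ paths have nominal length $L^0_{sj}-L^0_{si}$, which gives 1.

Put $x_j=L^0_{sj}+\tau_j$. Then $x$ is a schedule meeting the deadline exactly when $\tau_s=0$, $\tau$ is nondecreasing along arcs, and $\tau_t\le S$. The set $H$ is $x$-anchored exactly when $\tau$ is valid on $H$. Valid shifts on $H$ extend to any other vertex $k$ by taking the largest shift of a job of $H$ preceding $k$, or 0 if there is none. Finally, the least valid shift of $j$ is the largest cost of a chain of $H$ ending at $j$. ∎

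### 2.3 Antichains

For a finite strict partial order $(V,\lhd)$, let $\mathcal A(V,\lhd)$ be the convex hull of the incidence vectors of its antichains. The next lemma is a compact form of the classical description of the chain polytope [17].

**Lemma 2.** *The polytope $\mathcal A(V,\lhd)$ is the projection on $\xi$ of the system*
$$0\le \xi_v\le y_v\le1\quad(v\in V),\qquad y_v-y_u\ge \xi_v\quad(u\lhd v).$$

*Proof.* Given an antichain, set $y_v=1$ if $v$ belongs to it or lies above one of its elements, and $y_v=0$ otherwise. Conversely, take a solution $(\xi,y)$ and draw $\theta$ uniformly in $[0,1)$. The set $\{v: y_v-\xi_v\le\theta<y_v\}$ is an antichain, and it contains $v$ with probability $\xi_v$. ∎

## 3 Linear formulations for critical precedence graphs

Throughout this section $G(p)$ is critical. A *slot* is a pair $(j,\tau)$ of a job and a shift $\tau\ge e_{sj}$. Anchored sets correspond to sets of pairwise compatible slots. Incompatibility is not transitive in general, and the plan is to approximate it by partial orders.

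Working in the product of a poset with a chain goes back to Saks' proof of the Greene–Kleitman theorem [15]. The averaging over translations in Section 3.1 is the shifting technique of [7].

### 3.1 Uniform deviations with an arbitrary budget

Let $\Delta$ be budgeted, with $\Gamma\in\{1,\dots,n\}$ and $\hat\delta_i\in\{0,d\}$ for all $i$. Scale so that $d=1$.

Let $D_{ij}$ be the largest number of jobs $k\ne j$ with $\hat\delta_k=1$ on an $i$–$j$ path, and let $D_{jj}=0$. Then
$$e_{ij}=\min(\Gamma,D_{ij}),\qquad D_{ij}+D_{jk}\le D_{ik}\quad(i\preceq j\preceq k).$$
The least valid shifts of any set are integers not exceeding $n$. So let $V$ be the set of slots with an integer shift at most $\min(S,n)$.

A *calendar* $C$ is a family of disjoint *blocks*, each made of $\Gamma$ consecutive integers. Let $V_C\subseteq V$ be the set of slots whose shift lies in a block. On $V_C$, put $(i,\tau)\lhd_C(j,\tau')$ if $i\preceq j$ and one of the following holds:

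- $\tau'$ is in an earlier block than $\tau$;
- $\tau'$ and $\tau$ are in the same block and $\tau'-\tau<D_{ij}$.

This relation is irreflexive. To check transitivity, take two successive steps. If one of them moves to an earlier block, so does their composition. Otherwise all three shifts share a block, and $D_{ij}+D_{jk}\le D_{ik}$ applies. Thus $\lhd_C$ is a strict partial order. Distinct slots of the same job are comparable in it.

We use $2\Gamma$ calendars. For $\theta=0,\dots,2\Gamma-2$, calendar $C_\theta$ has blocks
$$\theta+q(2\Gamma-1)+\{0,\dots,\Gamma-1\},\qquad q\in\mathbb Z.$$
Calendar $C_*$ has blocks $q\Gamma+\{0,\dots,\Gamma-1\}$, $q\in\mathbb Z$. The linear program is

$$
\begin{array}{lll}
\text{(Cal):}\quad\max & \sum_{j\in J} w_jh_j\\
\qquad\qquad\text{s.t.} & h_j=\sum_{\tau:(j,\tau)\in V}\xi_{j\tau} & \forall j\in J\\
& \xi|_{V_C}\in\mathcal A(V_C,\lhd_C) & \forall C\in\{C_0,\dots,C_{2\Gamma-2},C_*\}.
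\end{array}
$$

By Lemma 2 it has $O(\Gamma n^2)$ variables and $O(\Gamma n^4)$ constraints.

**Theorem 1.** *For every $\Gamma$ and every $S\ge0$, the projection $\mathcal R$ of (Cal) on $h$ satisfies*
$$\mathcal Q(S)\subseteq\mathcal R\subseteq\Big(2-\frac1\Gamma\Big)\mathcal Q(S)\qquad\text{and}\qquad \mathcal R\subseteq\mathcal Q\Big(\big(2-\tfrac1\Gamma\big)S\Big).$$

*Proof.* Suppose $(i,\tau)\lhd_C(j,\tau')$. Then either $\tau'<\tau$, or $\tau'-\tau<\min(\Gamma,D_{ij})$. In both cases $\tau'-\tau<e_{ij}$. So the slots given by the least valid shifts of an anchored set induce an antichain for every calendar. This proves $\mathcal Q(S)\subseteq\mathcal R$.

Now take an antichain for $C_\theta$. It has at most one slot per job. Let $(i,\tau)$ and $(j,\tau')$ be two of its slots with $i\prec j$. If the shifts share a block, then $\tau'-\tau\ge D_{ij}\ge e_{ij}$. Otherwise $\tau'$ is in a later block, and $\tau'-\tau\ge\Gamma\ge e_{ij}$. The shifts are therefore valid, and the jobs of the antichain form an anchored set.

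Let $(\xi,h)$ be feasible for (Cal), and let $h^\theta_j$ be the sum of $\xi$ over the slots of $j$ in $V_{C_\theta}$. By the previous paragraph, $h^\theta\in\mathcal Q(S)$. Every integer is covered by exactly $\Gamma$ of the $2\Gamma-1$ calendars $C_\theta$. Hence
$$h=\frac1\Gamma\sum_\theta h^\theta\in\frac{2\Gamma-1}{\Gamma}\,\mathcal Q(S).$$

Finally take an antichain for $C_*$, and replace each shift $\tau$ by $\tau+(\Gamma-1)\lfloor\tau/\Gamma\rfloor$. No shift decreases. Differences inside a block are unchanged, and shifts from different blocks become at least $\Gamma$ apart. The new shifts are thus valid, and they are at most $(2-1/\Gamma)S$. Since $V_{C_*}=V$, the last inclusion follows. ∎

The proof gives two polynomial algorithms. The heaviest antichain over all $C_\theta$ is a $(2-1/\Gamma)$-approximation for (AnchRob). The heaviest antichain for $C_*$ has weight at least $\mathrm{opt}(S)$ and requires slack at most $(2-1/\Gamma)S$.

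### 3.2 Arbitrary uncertainty sets

Let $\Delta$ be arbitrary, and let $\ell_1<\dots<\ell_K=\ell$ be the distinct positive delays. (If there are none, every set is anchored.) For example, with budget $\Gamma=1$, the number $K$ is at most the number of distinct positive deviations.

Partition $[0,\infty)$ into half-open intervals of length $\ell_K$, called *cells of level $K$*. For $k=K-1,\dots,1$, cut each cell of level $k+1$ into half-open cells of level $k$. Start from its left end and use length $\ell_k$, the last piece being possibly shorter. The first cell of level $k$ is $[0,\ell_k)$.

Let $V$ now be the set of slots whose shift is at most $S$ and is the left end of a cell of level 1. Put $(i,\tau)\lhd(j,\tau')$ if $i\preceq j$ and one of the following holds:

- $\tau'<\tau$;
- $e_{ij}=\ell_k$ for some $k$, and $\tau,\tau'$ are in the same cell of level $k$.

This relation is irreflexive, and distinct slots of the same job are comparable. To check transitivity, let $(i,\tau)\lhd(j,\tau')\lhd(j',\tau'')$.

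- If $e_{ij'}=0$, monotonicity gives $e_{ij}=e_{jj'}=0$, so $\tau''<\tau'<\tau$.
- If $e_{ij'}=\ell_k$, then $e_{ij},e_{jj'}\le\ell_k$. As cells are nested, neither step moves to a later cell of level $k$.

In both cases $(i,\tau)\lhd(j',\tau'')$.

Let $\mathcal R$ be the image of $\mathcal A(V,\lhd)$ under the map $h_j=\sum_\tau\xi_{j\tau}$. It is an integer polytope.

**Theorem 2.** *For every uncertainty set, $|V|\le n(1+KS/\ell_1)$ and*
$$\mathcal Q(S)\subseteq\mathcal R\subseteq\mathcal Q(KS).$$
*If $S>\ell$, then also $\mathcal R\subseteq\frac{KS+\ell}{S-\ell}\,\mathcal Q(S)$.*

*Proof.* Take valid shifts in $[0,S]$ for an anchored set, and round each down to the left end of its cell of level 1. The bounds $\tau_j\ge e_{sj}$ are preserved, since each $\ell_k$ is such a left end. Rounding is nondecreasing, and two shifts at distance at least $\ell_k$ lie in different cells of level $k$. We therefore obtain an antichain, and $\mathcal Q(S)\subseteq\mathcal R$.

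For a left end $c>0$, let $k(c)$ be the highest level of a cell starting at $c$. Define
$$\varphi(\tau)=\sum_{0<c\le\tau}\ell_{k(c)},$$
where $c$ ranges over left ends. If $k(c)=k$, then $[c-\ell_k,c)$ is a cell of level $k$. For a fixed $k$ these cells are disjoint, so each level contributes at most $\tau$ to the sum. Thus $\varphi(\tau)\le K\tau$. Each term is at least $\ell_1$, which gives the bound on $|V|$.

Consider an antichain with job set $H$ and shifts $\tau_j$, and put $\tau_s=0$. Let $i\in H\cup\{s\}$ and $j\in H$ with $i\prec j$. Then $\tau_i\le\tau_j$. If moreover $e_{ij}=\ell_k$, some cell of level $k$ starts in $(\tau_i,\tau_j]$, so $\varphi(\tau_j)-\varphi(\tau_i)\ge\ell_k$. The numbers $\varphi(\tau_j)$ are therefore valid shifts in $[0,KS]$. This proves $\mathcal R\subseteq\mathcal Q(KS)$.

For the last inclusion, place these numbers on a circle of length $KS+\ell$. Keep the jobs that fall in a uniformly random arc of length $S-\ell$. Each job of $H$ is kept with probability $(S-\ell)/(KS+\ell)$.

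The kept values lie either in one interval of length at most $S-\ell$, or in two intervals of total length $S-2\ell$. Along a chain of kept jobs, the delays inside an interval add up to at most its length. The delay from $s$ is at most $\ell$, and so is the delay between the two intervals. The kept set thus requires slack at most $S$. Taking expectations completes the proof. ∎

The construction uses only the monotonicity of delays, so it can be applied to rounded delays.

**Corollary 1.** *Let $\Delta$ be arbitrary and $0<\varepsilon<1$. Linear programs with projections $\mathcal R_1,\mathcal R_2\supseteq\mathcal Q(S)$ can be built in time polynomial in the input size and $1/\varepsilon$, such that*
$$\mathcal R_1\subseteq\mathcal Q\big((K+\varepsilon)S\big),\qquad \mathcal R_2\subseteq\mathcal Q\big((2\lceil\log_2n\rceil+5)S\big).$$
*If $(1-\varepsilon)S>\ell$, then also $\mathcal R_1\subseteq\frac{KS+\ell}{(1-\varepsilon)S-\ell}\,\mathcal Q(S)$.*

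*Proof.* For $S=0$, Theorem 2 applies directly. Let $S>0$.

For $\mathcal R_1$, replace all delays below $\varepsilon S/n$ by 0. Then $|V|\le n(1+Kn/\varepsilon)$, and the cost of a chain drops by at most $\varepsilon S$. For the last claim, use an arc of length $(1-\varepsilon)S-\ell$ in the proof of Theorem 2.

For $\mathcal R_2$, replace all delays above $S$ by $2S$. Round the other delays down to a value in $\{0\}\cup\{2^{-k}S:0\le k\le\lceil\log_2n\rceil\}$. The new delays $e'$ are monotone and take $K'\le\lceil\log_2n\rceil+2$ positive values.

A delay above $S$ occurs in no anchored set. It occurs in no antichain either, since all shifts are in the cell $[0,2S)$. All other delays satisfy $e'\le e\le2e'+S/n$. Hence anchored sets remain anchored for $e'$, and the job set of an antichain requires true slack at most $2K'S+S$. ∎

### 3.3 Comparison with known formulations

Formulation (Dom) of [2] has variables $z\ge0$ and $h\in\{0,1\}^J$. Its constraints are $z_t\le M$ and
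$$z_j-z_i\ge L^0_{ij}+e_{ij}h_j\qquad(i\prec j),$$
where the last term is omitted for $j=t$. Its feasible vectors $h$ are exactly the incidence vectors of anchored sets. Adding these constraints to any relaxation above gives a valid mixed-integer formulation at least as strong as (Dom).

The first bound of Theorem 1 fails for (Dom) alone. Take a path of jobs $1,\dots,2\Gamma$ with $p=0$, $\hat\delta=1$ and $S=\Gamma$. Give weight 1 to the last $\Gamma$ jobs and weight 0 to the others. Each weighted job has $e_{sj}=\Gamma$, so $\mathrm{opt}(S)=1$. The relaxation of (Dom) accepts $z_j=(j-1)/2$, with $h_j=1/2$ on the weighted jobs and $h_j=0$ elsewhere. Its gap is thus at least $\Gamma/2$. The other formulations considered in [2] are shown there to be no stronger than (Dom) on critical graphs.

## 4 Optimality of the factors

In this section $p=0$, so every precedence graph is critical. We consider two families of budgeted instances, each with a threshold $\rho^*$ and an upper bound $\ell$ on delays.

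- **(a)** The budget is a fixed $\Gamma\ge2$ and all deviations equal 1. Here $\rho^*=2-1/\Gamma$ and $\ell=\Gamma$.
- **(b)** The budget is 1 and the deviations take $K$ positive integer values. Here $\rho^*=K$ and $\ell$ is the largest value.

**Theorem 3.** *Assume the Unique Games Conjecture. Consider either family, and let $0<\rho<\rho^*$ and $\varepsilon>0$. It is NP-hard to distinguish between*

- *$\mathrm{opt}(S)\ge\rho S$, and*
- *$\mathrm{opt}(S')\le(1+\varepsilon)S'$ for all $S'\ge S$,*

*even on instances with $S\ge\ell/\varepsilon$.*

Let $\alpha,\beta\ge1$ be constants with $\alpha\beta<\rho^*$. Under the conjecture and P ≠ NP, it follows that no polynomial algorithm finds a set $H$ with $w(H)\ge\mathrm{opt}(S)/\alpha$ and $\mathrm{req}(H)\le\beta S$. Likewise, no linear program built in polynomial time has a projection between $\mathcal Q(S)$ and $\alpha\mathcal Q(\beta S)$.

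Both factors of Theorem 1 are therefore optimal. So is the factor $K$ on the slack in Section 3.2, and so is the factor on the weight there in the limit $S/\ell\to\infty$.

Theorem 3 follows from Propositions 1, 2 and 3 below.

### 4.1 Local solutions

For $\lambda\in\{0,\dots,\ell\}$, put $F_i(\lambda)=\min(\Gamma,\lambda+1)$ in family (a), and $F_i(\lambda)=\max(\lambda,\hat\delta_i)$ in family (b). Define the transition cost
$$c_i(\lambda,\lambda')=\max\big(0,F_i(\lambda)-\lambda'\big).$$
One can read $\lambda$ as a delay not yet absorbed by idle time, with $\lambda=0$ at anchored jobs.

**Lemma 3.** *Let $j_0,\dots,j_k$ be a path of jobs. Let $\lambda_0,\dots,\lambda_k\in\{0,\dots,\ell\}$ with $\lambda_0=\lambda_k=0$. Then $\sum_{q=1}^k c_{j_{q-1}}(\lambda_{q-1},\lambda_q)$ is at least the worst-case delay along the path. That delay is $\min(\Gamma,k)$ in family (a), and $\max_{q<k}\hat\delta_{j_q}$ in family (b).*

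*Proof.* Let $r_q\ge0$ be the sum of the first $q$ terms, and let $u_q=r_q+\lambda_q$. Then $u_q\ge r_{q-1}+F_{j_{q-1}}(\lambda_{q-1})$. This is at least $\min(\Gamma,u_{q-1}+1)$ in family (a), and at least $\max(u_{q-1},\hat\delta_{j_{q-1}})$ in family (b). The claim follows by induction, since $u_k=r_k$. ∎

A *local solution of length $m$* consists of rational numbers $z_j\in[0,m]$ and jointly distributed random variables $\lambda_j\in\{0,\dots,\ell\}$, with rational probabilities, such that
$$z_j-z_i\ge\mathbb E\,c_i(\lambda_i,\lambda_j)\qquad\text{for every arc }(i,j)\text{ between jobs.}$$
Its *value* is $\sum_jw_j\Pr[\lambda_j=0]$.

Fix a budget and a set of deviation values. Say that $\rho$ is *reached* if, for every large enough integer $m$, some instance with these parameters and rational weights satisfies:

- **(A)** $w(H)\le\mathrm{req}(H)$ for all $H\subseteq J$;
- **(B)** it has a local solution of length $m$ and value at least $\rho m$.

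Since $\mathrm{req}$ is monotone, it suffices to check (A) for sets of jobs of positive weight.

**Proposition 1.** *Assume the Unique Games Conjecture. Let $\rho$ be reached, and let $0<\varepsilon<1$. For some constant $S\ge\ell/\varepsilon$, it is NP-hard to distinguish $\mathrm{opt}(S)\ge(1-\varepsilon)\rho S$ from $\mathrm{opt}(S')\le(1+\varepsilon)S'$ for all $S'\ge S$. The hard instances have the same budget and the same deviation values.*

The proof is given in Appendix A.

### 4.2 Uniform deviations

**Proposition 2.** *In family (a), every $\rho<2-1/\Gamma$ is reached.*

*Proof.* Fix an integer $N\ge\Gamma$. The jobs are $a_x$ and $b_x$ for $x=0,\dots,mN$, and both get $z=x/N$. Let $\lambda=0$ on all $a_x$. On all $b_x$, let $\lambda=0$ on a common event of probability $1/N$, and $\lambda=\Gamma$ otherwise. The arcs and their expected costs are as follows.

| arc | present when | expected cost |
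|---|---|---|
| $b_x\to b_y$ | $y=x+1$ | $1/N$ |
| $a_x\to a_y$ | $y\ge x+N$ | $1$ |
| $a_x\to b_y$ | $y\ge x+1$ | $1/N$ |
| $b_x\to a_y$ | $y\ge x+\Gamma N$ | at most $\Gamma$ |

This is a local solution of length $m$. For $x\ge N$, set $w(b_x)=1$ and $w(a_x)=\frac{\Gamma-1}{\Gamma N}$. Give weight 0 to the other jobs. The value is then at least $(m-1)(2-1/\Gamma)$.

Let $H=A\cup B$ consist of jobs of positive weight, where $A$ holds the $a$-jobs and $B$ the $b$-jobs. Put $\nu=\mathrm{req}(H)$. Split $B$ into *runs* by cutting wherever consecutive indices differ by at least $\Gamma$. Let $r$ be the number of runs. Let $g\ge|B|$ be the sum of $x'-x+1$ over the runs, where $x$ and $x'$ denote the first and last index of a run.

In the chain $B$, the first job of each run has delay $\Gamma$. Every other job has delay at least its index difference with the previous one. Hence
$$\nu\ge g+(\Gamma-1)r.\tag{1}$$

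For each run, delete from $A$ the jobs $a_y$ with $x-\Gamma<y<x'+\Gamma N$. At most $g+(\Gamma-1)r+\Gamma Nr\le\nu+\Gamma Nr$ jobs are deleted. So some residue class modulo $N$ retains at least $|A|/N-\Gamma r-\nu/N$ jobs.

These jobs form a chain together with $B$. None of them interrupts a run, and each contributes a delay of at least 1. The first job $b_x$ of a run still has delay $\Gamma$, because of the path $a_y,b_{y+1},\dots,b_x$ for $y\le x-\Gamma$. Therefore
$$(1+1/N)\,\nu\ge g-r+|A|/N.\tag{2}$$

Adding (1) to $\Gamma-1$ times (2) gives
$$\Gamma(1+1/N)\,\nu\ge\Gamma g+(\Gamma-1)|A|/N\ge\Gamma\,w(H).$$
Dividing all weights by $1+1/N$ yields (A). Property (B) holds once $N$, and then $m$, are large enough. ∎

### 4.3 Several deviation values

**Proposition 3.** *For budget 1, every $\rho<K$ is reached with a suitable set of $K$ positive integer deviations.*

*Proof.* For $K=1$, take a path of jobs $0,\dots,m$ with deviation 1. Set $z_j=j$ and $\lambda_j=0$, and give weight 1 to all jobs but the first. Then 1 is reached.

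Suppose $\rho$ is reached with a set of deviations that contains 1 and has maximum $\ell'$. We show that any number below $\rho+1$ is reached with one more deviation. Take an instance $X$ satisfying (A) and (B) for a large length $m_0$. Put $\ell=m_0+\ell'$ and fix a large integer $N$.

*Construction.* Create *groups* numbered $0,\dots,mN-1$. Each group is a copy of $X$ together with a *buffer job* of deviation $\ell$ and weight 0, which has no arc inside its group. Add a path $a_0,\dots,a_m$ of jobs with deviation 1 and weight 1. Then add all arcs

- from group $x$ to group $x+1$;
- from $a_q$ to group $x$, when $x>qN$;
- from group $x$ to $a_q$, when $q\ge(x+1)/N+\ell$.

Reset the weights of $a_0$ and of group 0 to zero.

*Local solution.* Let $\mathcal E$ be an event of probability $\gamma=1/(N\ell)$, independent of the local solution $(z_j,\lambda_j)$ of $X$.

- Job $a_q$ gets $z=q$ and $\lambda=0$.
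- The buffer job of group $x$ gets $z=x/N$ and $\lambda=\ell$.
- The copy of $j$ in group $x$ gets $z=x/N+\gamma z_j$, which is at most $(x+1)/N-\gamma\ell'$. It gets $\lambda=\lambda_j$ on $\mathcal E$, and $\lambda=\ell$ otherwise.

A transition to $\lambda=\ell$ costs nothing. So arcs into buffer jobs are free, and the expected costs inside a copy of $X$ are multiplied by $\gamma$. An arc entering a copy of $X$ has expected cost at most $\gamma\ell'$ from the previous copy, at most $\gamma\ell=1/N$ from the previous buffer job, and at most $\gamma$ from some $a_q$. An arc into $a_q$ costs 1 from $a_{q-1}$, and at most $\ell$ from a group.

All constraints thus hold, and the value is at least
$$m+(mN-1)\gamma\rho m_0\ge(m-1)(1+\rho m_0/\ell).$$

*Property (A).* Let $H$ consist of jobs of positive weight, and put $\nu=\mathrm{req}(H)$. Let $H_x$ be its part in group $x$, and let $A$ be its part on the path. A *run* is now a maximal interval $[x,x']$ of groups that meet $H$. Let $r$ be the number of runs and $g$ the number of groups that meet $H$.

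For each run, delete from $A$ the jobs $a_q$ with $x-1\le qN<x'+1+\ell N$. The remaining set $A'$ satisfies
$$|A|\le|A'|+(\ell+2)r+g/N.$$
For each run $[x,x']$, every job of $A'$ either precedes group $x-1$ or follows group $x'$. We therefore obtain a chain by joining $A'$ with a chain of maximum cost in $X$ from each nonempty $H_x$.

In this chain, every job of $A'$ contributes at least 1, and group $x$ contributes at least $\mathrm{req}_X(H_x)$. Consider the first job $j$ of a run $[x,x']$. The buffer job of group $x-1$ lies between $j$ and the previous element of the chain, or $s$ if there is none. So the delay of $j$ is $\ell$, whereas its delay from the source of $X$ is at most $\ell'$. Hence
$$\nu\ge\sum_x\mathrm{req}_X(H_x)+(\ell-\ell')r+|A'|.$$
By (A) for $X$, each nonempty $H_x$ has $\mathrm{req}_X(H_x)\ge w(H_x)>0$. The values of $\mathrm{req}_X$ are integers, so $\nu\ge g$. It follows that
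$$w(H)\le\sum_x\mathrm{req}_X(H_x)+|A'|+(\ell+2)r+\frac gN\le\Big(\frac{\ell+2}{\ell-\ell'}+\frac1N\Big)\nu.$$
Dividing the weights by this factor gives (A). As $m_0$ and $N$ grow, the factor tends to 1 and $1+\rho m_0/\ell$ tends to $1+\rho$. ∎

## 5 Non-critical precedence graphs

The exact description of [2] extends beyond critical graphs, for (Dom) itself. The proof applies the classical rounding of difference constraints, with a change of variables similar to the one in [2].

**Proposition 4.** *Suppose that all delays lie in $\{0,d\}$, and that all $s$–$t$ path lengths in $G(p)$ are congruent to $M$ modulo $d$. Then the relaxation of (Dom) projects onto $\mathcal Q(S)$.*

The first condition holds on every graph when $\Gamma=1$ and all deviations equal $d$. Theorem 4 of [2] is the case where, in addition, all path lengths are equal.

*Proof.* Scale so that $d=1$; then $S$ is an integer. Take $(z,h)$ in the relaxation, translated so that $z_s=0$, and put $y_j=z_j-L^0_{sj}$. The constraints become $y_t\le S$ and
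$$y_j-e_{ij}h_j\ge y_i+k_{ij},\qquad k_{ij}=L^0_{si}+L^0_{ij}-L^0_{sj}.$$
Each $k_{ij}$ is a difference of two $s$–$t$ path lengths, hence an integer.

Draw $\theta$ uniformly in $[0,1)$. Put $Y_j=\lfloor y_j+\theta\rfloor$ and $h'_j=Y_j-\lfloor y_j-h_j+\theta\rfloor$. Then $h'$ is binary with mean $h$. Moreover $Y_s=0$, $Y_t\le S$, and
$$Y_j-e_{ij}h'_j=\lfloor y_j-e_{ij}h_j+\theta\rfloor\ge Y_i+k_{ij}.$$
So $h'$ is feasible for (Dom), and $h\in\mathcal Q(S)$. The reverse inclusion is the validity of (Dom). ∎

Some condition on $p$ is needed, as shown by the following gadget in the spirit of [18]. Take an undirected graph on $\{1,\dots,k\}$. Let $\Gamma=1$, let all deviations equal 2, and let $M=2k$.

- For each vertex $v$, create a path $v^-\to v\to v^+$ with processing times $2v-2$, $0$ and $2k-2v$.
- For each edge $uv$ with $u<v$, insert a job of length $2(v-u)-1$ between $u$ and $v$.

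An anchored job $v$ must start at time $2v$, and some schedule meeting the deadline starts every $v$ at that time. For $u\prec v$, we have $L^\Delta_{uv}>2(v-u)$ exactly when $uv$ is an edge. The anchored subsets of $\{1,\dots,k\}$ are thus the stable sets of the graph. By [19], their maximum size has no constant-factor approximation unless P = NP.

## 6 Conclusion

On critical graphs, the exact characterization for one disruption is the first case of two tight bounds. With $\Gamma$ disruptions of equal length the best factor is $2-1/\Gamma$, on the weight or on the slack. With $K$ delay values the threshold on the slack is $K$, and the threshold on the weight tends to $K$ when the slack is large compared with the delays.

The best factor on the weight when the slack is close to the largest delay remains open. The numerical behaviour of (Cal) has not been tested.

## Appendix A. Proof of Proposition 1

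The proof follows the scheme of Kumar et al. [10], which turns locally consistent solutions into hardness. It is combined with a layered product in the style of Dinur et al. [6]. Two external results are used.

*Unique games.* A game is a bipartite multigraph $(U,V,E)$ in which all vertices of $V$ have the same degree, with a permutation $\pi_f$ of $[R]$ for each edge $f=uv$. A labeling $\sigma$ satisfies $f$ if $\pi_f(\sigma(u))=\sigma(v)$. By Khot and Regev [9] (see also [1]), the conjecture implies the following. For every $\zeta>0$ there is $R$ such that it is NP-hard to distinguish between:

- YES: some labeling satisfies all edges incident to a set $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$;
- NO: every labeling satisfies at most a fraction $\zeta$ of the edges.

*Correlated spaces* (Mossel [12, Theorem 1.14 and Proposition 1.15], building on [11]). Let $\nu$ be a distribution on a finite set $\Omega\times\Omega'$ with maximal correlation $\varrho<1$, and let $\kappa>0$. There are $c_0,\tau_0>0$ with the following property, for every finite set $I$. If $\phi:\Omega^I\to[0,1]$ and $\psi:\Omega'^I\to[0,1]$ have means at least $\kappa$, and $\min(\mathrm{Inf}_q\phi,\mathrm{Inf}_q\psi)\le\tau_0$ for all $q\in I$, then $\mathbb E_{\nu^I}[\phi\psi]\ge c_0$. Here $\mathrm{Inf}_q$ is the expected variance in coordinate $q$ when the other coordinates are fixed.

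**Constants.** Choose an integer $T\ge4(\ell+1)/\varepsilon$ and put $S=T+\ell$. Choose $m\ge4T/\varepsilon$ and an instance $X$ satisfying (A) and (B) for length $m$. Number its jobs $1,\dots,N$ in topological order, and let $W$ be their total weight. Fix a rational $\eta>0$ with $\eta\le\varepsilon/4$ and $2\eta W\le1$.

**States.** The *ordinary* states are the pairs $(y,\lambda)$ of integers with $0\le y<T$ and $0\le\lambda\le\ell$. There are two further states, $\bot$ and $\top$. In the next two paragraphs, masses are given in units of $1/(T+m)$.

For job $j$, the distribution $\mu_j$ gives mass $\Pr[\lambda_j=\lambda]$ to each $(y,\lambda)$, mass $z_j$ to $\top$, and mass $m-z_j$ to $\bot$.

For an arc $(i,j)$, define a coupling $\mu_{ij}$ as follows. For every $\lambda,\lambda'$, put $c=c_i(\lambda,\lambda')$. For every integer $y$ with $-c\le y<T$, give mass $\Pr[\lambda_i=\lambda,\lambda_j=\lambda']$ to the pair $((y,\lambda),(y+c,\lambda'))$. A state with negative first coordinate is read as $\bot$, and one with first coordinate at least $T$ is read as $\top$. Then add

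- mass $z_i$ on $(\top,\top)$;
- mass $m-z_j$ on $(\bot,\bot)$;
- mass $z_j-z_i-\mathbb E\,c_i(\lambda_i,\lambda_j)\ge0$ on $(\bot,\top)$.

The marginals of $\mu_{ij}$ are $\mu_i$ and $\mu_j$.

Next we perturb these distributions. Draw an independent uniform $\theta\in[0,1]$, common to both ends of an arc, and replace the state of job $j$ by $\top$ if $\theta<\eta j/N$. We keep the names $\mu_j$ and $\mu_{ij}$, and write $\Omega_j$ for the support of $\mu_j$. Three properties hold.

1. Suppose the jobs of a path carry states, with consecutive pairs in the supports of the couplings. If the first state is $(y,0)$ and the last is $(y',0)$, then $y'-y$ is at least the worst-case delay of the path. Indeed, $\top$ is never left and $\bot$ is never entered, so all the states are ordinary and Lemma 3 applies.
2. For every arc $(i,j)$ and every $\omega\in\Omega_i$, the pair $(\omega,\top)$ has positive mass in $\mu_{ij}$.
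3. We have $\sum_jw_j\,\mu_j(\{(y,0):0\le y<T\})\ge(1-\eta)\rho mT/(T+m)$.

For $i\prec j$, fix an $i$–$j$ path with worst-case delay $e_{ij}$. Compose the couplings along it as a Markov chain, to get a coupling $\nu_{ij}$ of $\mu_i$ and $\mu_j$. By property 2, the support of $\nu_{ij}$ is a connected bipartite graph. Its maximal correlation is therefore less than 1.

**Lists.** Put $\kappa=\eta/(N\ell+1)$.

*Claim.* There is a constant $\Lambda$ with the following property. For every finite $I$, every $j$ and every $Z\subseteq\Omega_j^I$, one can define a list $\mathcal L(Z)\subseteq I$ of size at most $\Lambda$, compatibly with permutations of $I$. If $i\prec j$, and $Z\subseteq\Omega_i^I$ and $Z'\subseteq\Omega_j^I$ have measures at least $\kappa$ and disjoint lists, then $\nu_{ij}^I(Z\times Z')>0$.

To prove this, take $\varrho<1$, $c_0$ and $\tau_0$ that work for all the couplings $\nu_{ij}$. Let $\mathsf T$ be the operator that resamples each coordinate with probability $\gamma$. It multiplies the Efron–Stein components of degree $k$ by $(1-\gamma)^k$. Under $\nu_{ij}^I$, components on different coordinate sets are orthogonal, and components on the same $k$ coordinates have correlation at most $\varrho^k$ [12, Section 2]. By the Cauchy–Schwarz inequality,
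$$\big|\nu_{ij}^I(Z\times Z')-\mathbb E[\mathsf T1_Z\cdot\mathsf T1_{Z'}]\big|\le\max_k\varrho^k\big(1-(1-\gamma)^{2k}\big).$$
Fix $\gamma>0$ so small that the right side is below $c_0$. Let $\mathcal L(Z)=\{q:\mathrm{Inf}_q(\mathsf T1_Z)>\tau_0\}$. The influences of $\mathsf T1_Z$ add up to at most $\max_kk(1-\gamma)^{2k}\le1/\gamma$, so we may take $\Lambda=1/(\gamma\tau_0)$. Mossel's theorem, applied to $\mathsf T1_Z$ and $\mathsf T1_{Z'}$, gives the claim. ◇

**Reduction.** Take a game with $\zeta<\min\{\varepsilon/(4N),\,\eta/(N\Lambda)^2\}$, and let $I=[R]^N$. For a tuple of edges $f=(f_1,\dots,f_N)$ with $f_k=u_kv_k$, put
$$a^j(f)=(v_1,\dots,v_j,u_{j+1},\dots,u_N).$$
Let $\pi^j_f$ be the permutation of $I$ that applies $\pi_{f_k}$ to coordinate $k$ for $k\le j$, and leaves the other coordinates unchanged.

The new jobs are the triples $(j,a,\omega)$ with $a\in V^j\times U^{N-j}$ and $\omega\in\Omega_j^I$. Such a job has processing time 0, the deviation of $j$, and weight
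$$w_j\cdot\Pr_f[a^j(f)=a]\cdot\mu_j^I(\omega),$$
where $f$ is uniform in $E^N$. For each $f$ and each arc $(i,j)$ of $X$, there is an arc from $(i,a^i(f),\omega)$ to $(j,a^j(f),\omega')$ whenever
$$\big(\omega_{\pi^i_f(q)},\ \omega'_{\pi^j_f(q)}\big)\in\operatorname{supp}\mu_{ij}\qquad\text{for all }q\in I.$$
The budget is unchanged. Since $X$, $T$ and $R$ are fixed, the construction takes polynomial time.

**YES case.** Call $(j,a,\omega)$ *good* if the first $j$ entries of $a$ are in $V'$. Define its state as $\omega_{\sigma(a)}$, where $\sigma(a)\in I$ is the tuple of labels of $a$. Predecessors of good jobs are good.

Consider an arc into a good job, created by $f$ and $(i,j)$. The edges $f_1,\dots,f_j$ are satisfied. So for $q=(\sigma(u_1),\dots,\sigma(u_N))$ we have $\pi_f^i(q)=\sigma(a^i(f))$ and $\pi_f^j(q)=\sigma(a^j(f))$. The states at the two ends therefore form a pair in the support of $\mu_{ij}$.

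Select every good job whose state has the form $(y,0)$, and give it the shift $y+\ell\le S$. These shifts are valid, by property 1 and because delays from $s$ are at most $\ell$. By property 3, the selected weight is at least
$$(1-N\zeta)(1-\eta)\,\frac m{T+m}\,\frac TS\,\rho S\ge(1-\varepsilon)\rho S.$$

**NO case.** Let $H$ be anchored for slack $S'\ge S$. Its least valid shifts are integers in $[0,N\ell]$. For each pair $(j,a)$, let $h_{j,a}$ be the measure of $\{\omega:(j,a,\omega)\in H\}$. Split this set according to the shift, and let $Z_{j,a}$ be a part of largest measure.

For a tuple $f$, put $H_f=\{j:h_{j,a^j(f)}\ge\eta\}$. For $j\in H_f$, the set $Z_{j,a^j(f)}$ has measure at least $\kappa$. Let $\tau_j\le S'$ be its common shift.

Call $f$ *exceptional* if there are $i<j$ and $q\in I$ with
$$\pi^i_f(q)\in\mathcal L(Z_{i,a^i(f)})\qquad\text{and}\qquad\pi^j_f(q)\in\mathcal L(Z_{j,a^j(f)}).$$

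Suppose this happens with probability at least $\eta$. Then we can fix $i<j$ and all edges other than $f_j$, so that it happens for this pair with probability at least $\eta/N^2$ over $f_j$. Now $a^i(f)$ depends only on $u_j$, and $a^j(f)$ depends only on $v_j$. Label each vertex by the $j$-th coordinate of a random element of the corresponding list, or arbitrarily if that list is empty. In expectation, this satisfies a fraction at least $\eta/(N\Lambda)^2>\zeta$ of the edges, which is impossible. So $f$ is exceptional with probability less than $\eta$.

Let $f$ be non-exceptional, and let $i\prec j$ be in $H_f$. Apply the claim to $Z_{i,a^i(f)}$ and $Z_{j,a^j(f)}$, reindexed by $\pi^i_f$ and $\pi^j_f$. It gives an element of each set such that, in every coordinate, the two states are joined by a sequence of supported transitions along the path defining $\nu_{ij}$. These sequences form a path of the new instance with worst-case delay $e_{ij}$. Hence $\tau_j-\tau_i\ge e_{ij}$.

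The numbers $\tau_j+\ell$ are thus valid shifts for $H_f$ in $X$, and (A) gives $w(H_f)\le S'+\ell$. Therefore
$$w(H)=\mathbb E_f\sum_jw_jh_{j,a^j(f)}\le S'+\ell+2\eta W\le S'+\ell+1\le(1+\varepsilon)S'.\qquad∎$$

## References

1. N. Bansal, S. Khot. Optimal long code test with one free bit. *FOCS*, 2009.
2. P. Bendotti, P. Chrétienne, P. Fouilhoux, A. Pass-Lanneau. Dominance-based linear formulation for the Anchor-Robust Project Scheduling Problem. arXiv:2106.12055, 2021.
3. P. Bendotti, P. Chrétienne, P. Fouilhoux, A. Pass-Lanneau. The Anchor-Robust Project Scheduling Problem. *Operations Research*, 2023. doi:10.1287/opre.2022.2315.
4. P. Bendotti, L. Brunod-Indrigo, P. Chrétienne, B. Escoffier. Anchor-robust project scheduling with time-dependent job durations. HAL, hal-03932620.
5. D. Bertsimas, M. Sim. The price of robustness. *Operations Research* 52, 2004.
6. I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34, 2005.
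7. D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.
8. S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.
9. S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.* 74, 2008.
10. A. Kumar, R. Manokaran, M. Tulsiani, N. Vishnoi. On the optimality of a class of LP-based algorithms. arXiv:0912.1776, 2009.
11. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.
12. E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19, 2010. arXiv:math/0703683.
13. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
14. A. Pass-Lanneau, P. Bendotti, L. Brunod-Indrigo. Exact and heuristic methods for Anchor-Robust and Adjustable-Robust RCPSP. arXiv:2011.02020, 2020.
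15. M. Saks. A short proof of the existence of $k$-saturated partitions of partially ordered sets. *Adv. Math.* 33, 1979.
16. M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Math. Oper. Res.* 23, 1998.
17. R. Stanley. Two poset polytopes. *Discrete Comput. Geom.* 1, 1986.
18. O. Svensson. Hardness of vertex deletion and project scheduling. arXiv:1206.3408, 2012.
19. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
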